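# Lai–Robbins Without Independence: Optimal Gap-Dependent Regret for Individual Loss Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the optimal logarithmic regret bounds for multi-armed bandits do not require stochastic losses. Our first algorithm has a gap-dependent pseudo-regret bound on every loss sequence. If the cumulative loss of each arm $i$ eventually exceeds that of the best arm by $\Delta_i t$ at time $t$, its regret is asymptotically $O(\sum_i \log(T)/\Delta_i)$, even against an adaptive adversary. This determines the optimal rate in the adversarial regime with a gap of Seldin and Slivkins (2014), where the best known rate was $\log^2(T)\log\log(T)$. The algorithm also attains the optimal rate in their moderately contaminated regime. Our second algorithm attains the exact Lai–Robbins constant on every deterministic loss sequence whose averages converge and single out a best arm. Both algorithms are anytime, need no knowledge of the environment, and have the minimax optimal $O(\sqrt{KT})$ pseudo-regret in the worst case. We also show that Tsallis-INF does not achieve the optimal rate in the regime with a gap: it can suffer regret $\Omega(\log^2 T)$ against an oblivious adversary and $\Omega(\sqrt T)$ against an adaptive one.

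**Keywords:** Multi-armed Bandits, Best of Both Worlds, Individual Sequences, Online Mirror Descent, Kelly Betting

## 1. Introduction

In a bandit problem with $K$ arms and horizon $T$, the minimax regret against an adversary is of order $\sqrt{KT}$ (Auer et al., 2002; Audibert and Bubeck, 2009). For i.i.d. Bernoulli losses with means $\theta_i$, best arm $*$, and gaps $\Delta_i=\theta_i-\theta_*$, the optimal regret is asymptotic to $c(\theta)\log T$ (Lai and Robbins, 1985), where

$$c(\theta)=\sum_{i\ne *}\frac{\Delta_i}{\operatorname{kl}(\theta_i,\theta_*)}$$

and $\operatorname{kl}$ is the binary relative entropy. Bubeck and Slivkins (2012) began the search for algorithms that do well in both regimes. Zimmert and Seldin (2021) showed that Tsallis-INF attains both rates within constants. Later work refined the dependence on corruptions (Masoudian and Seldin, 2021), variances (Ito et al., 2022), and the loss of the best arm (Zhang, 2026).

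The logarithmic guarantees in this line of work rely on the best arm being better in conditional expectation in each round, up to a corruption budget. The guarantees become polynomial when that budget is linear in $T$. They therefore miss even periodic losses under which one arm is much better on average but worse in every third round.

Seldin and Slivkins (2014) proposed two regimes in which the gap is only cumulative: the *moderately contaminated stochastic regime* and the *adversarial regime with a gap*. They proved $O(\log^3T)$ bounds for EXP3++ in both. Pogodin and Lattimore (2019) improved the rate under a cumulative gap to $\log^2(T)\log\log(T)$. They asked for a minimax optimal algorithm with regret $O(\sum_i\log(T)/\Delta_i)$ in terms of empirical gaps, and suggested a Kullback–Leibler refinement. Zimmert and Seldin (2021, Section 5.2) left the performance of Tsallis-INF in both regimes open. Logarithmic bounds for dependent losses are also known under mixing assumptions (see Zadorozhnyi et al., 2019).

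A gap at the final time alone cannot suffice. One can append $T/2$ rounds in which only the best arm has zero loss to a minimax-hard sequence of length $T/2$. This creates constant gaps without reducing the regret. We show that a gap which persists over time does suffice. Our contributions are as follows.

1. We give an algorithm, Ratchet-INF, with a gap-dependent regret bound that holds in every environment and is never worse than $O(\sqrt{KT})$.
2. We show that it attains the optimal rate $\sum_i\log(T)/\Delta_i$ in both regimes of Seldin and Slivkins, also against adaptive adversaries.
3. We give a second minimax optimal algorithm, Kelly-Ratchet, with regret at most $(c(\theta)+o(1))\log T$ whenever the average losses converge to $\theta$. No rate of convergence is needed.
4. We show that Tsallis-INF does not have $O(\log T)$ regret in the regime with a gap.
5. For stochastic bandits with corrupted means, we obtain a square-root corruption term that does not depend on $T$.

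| Algorithm | Moderate contamination | Adversarial with a gap |
|---|---|---|
| EXP3++ (Seldin and Slivkins, 2014) | $O(\log^3T)$ | $O(\log^3T)$ |
| Pogodin and Lattimore (2019) | — | $O(\log^2T\log\log T)$ |
| Tsallis-INF (Theorem 4) | — | $\Omega(\log^2T)$; $\Omega(\sqrt T)$ if adaptive |
| Ratchet-INF (Theorem 2, Corollary 5) | $O(\log T)$ | $O(\log T)$ |

*Table 1: Dependence of the regret on the horizon when the gaps are cumulative.*

Section 2 defines the setting and Section 3 the algorithms. Section 4 states the main theorems, and Section 5 applies them to intermediate regimes. Section 6 contains the proofs, with support lemmas deferred to the appendix. Section 7 discusses limitations.

## 2. Problem Setting

There are $K\ge2$ arms. In round $t$ the agent draws an arm $I_t$ from a distribution $w_t$, the environment picks $\ell_t\in[0,1]^K$, and the agent observes $\ell_{t,I_t}$. The environment may be randomized and adaptive. We only require that $I_t$ and $\ell_t$ be independent given the history $\mathcal F_{t-1}$. The pseudo-regret is

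$$\overline{Reg}_T=\max_i\overline{Reg}_T(i),\qquad \overline{Reg}_T(i)=\mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,i}).$$

Let $\mu_t=\mathbb E[\ell_t\mid\mathcal F_{t-1}]$, so that $\mu_t=\ell_t$ for a deterministic sequence. The *lead* of a reference arm $*$ over arm $i$ on the interval $[s,t]$ is

$$G_i(s,t)=\sum_{r=s}^t(\mu_{r,i}-\mu_{r,*}).$$

The environment is in the *adversarial regime with gaps* $\Delta_i\in(0,1]$ *from time* $\tau\ge1$ if, almost surely,

$$G_i(1,t)\ge\Delta_it\qquad\text{for all } i\ne * \text{ and } \tau\le t\le T.\tag{1}$$

It has *convergent averages* with limit $\theta\in[0,1]^K$ if there is a deterministic sequence $\varepsilon_t\to0$ such that, almost surely,

$$\Big|\sum_{s=1}^t(\mu_{s,i}-\theta_i)\Big|\le\varepsilon_tt\qquad\text{for all } i \text{ and } t.\tag{2}$$

Condition (2) holds for i.i.d. losses and for every deterministic sequence whose empirical means converge.

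We use the importance-weighted estimators $\hat\ell_{t,i}=\mathbb 1\{I_t=i\}\ell_{t,i}/w_{t,i}$. The notation $f\lesssim g$ means $f\le Cg$ for a constant $C$, which is absolute unless stated otherwise.

## 3. Algorithms

### 3.1 The Ratchet Subroutine

Both algorithms are built on one subroutine. It receives a length $n\ge K$ and a vector $B\in[0,\infty)^K$. The entry $B_i$ is a budget for regret against arm $i$.

> **Algorithm 1: Ratchet$(n,B)$**
>
> 1. Let $j\in\arg\min_iB_i$, and let $x\ge0$ be the smallest number with $\sum_{i\ne j}n/(B_i+x)^2\le1/4$. Put $b_i=B_i+x$ for $i\neq j$, and $b_j=2\sqrt n$.
> 2. Put $w_{1,i}=n/b_i^2$ for $i\ne j$, give the remaining probability to $j$, and put $O_{0,i}=0$ for all $i$.
> 3. For $t=1,\dots,n$, play $I_t\sim w_t$ and set
> $$\eta_{t,i}=\frac12\sqrt{\frac{\max_{s\le t}w_{s,i}}{n}},\qquad w_{t+1,i}=w_{t,i}\,e^{-\eta_{t,i}(\hat\ell_{t,i}-o_{t,i}-\nu_t)},\qquad O_{t,i}=O_{t-1,i}+o_{t,i}.$$
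> The *overflow* $o_{t,i}$ is the smallest nonnegative number for which $w_{t+1,i}\ge n/(b_i+O_{t,i})^2$. The number $\nu_t\ge0$ makes the weights sum to one.
> 4. Return the total overflows $a_i=O_{n,i}$.

The update is well defined. For a fixed $\nu\ge0$ the choice $o_{t,i}=\hat\ell_{t,i}$ is feasible, so the smallest feasible value exists and is at most $\hat\ell_{t,i}$. The sum of the resulting weights is continuous in $\nu$, is at most one at $\nu=0$, and tends to infinity with $\nu$. By induction, all variables are bounded up to any fixed time.

Define the *price* of a run by

$$\rho(n,B)=\frac x4+\sum_{i\ne j}\frac n{b_i}.$$

The number $x$ minimizes the convex function $y/4+\sum_{i\ne j}n/(B_i+y)$ over $y\ge0$, and $B_j$ is the smallest budget. Hence, for every arm $*$ and every $y\ge0$,

$$\rho\le\frac y4+\sum_{i\ne *}\frac n{B_i+y},\qquad \rho\le\sqrt{Kn},\qquad 2\sqrt n=b_j\le b_i\le B_i+4\rho\quad(i\ne j).\tag{3}$$

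Ratchet is entropic mirror descent with arm-dependent learning rates and lower bounds on the weights. Such lower bounds are familiar from tracking (Herbster and Warmuth, 2001). Increasing learning rates were used to create negative regret terms by Bubeck et al. (2017) and Agarwal et al. (2017). In the latter work a rate increases when the weight becomes small, whereas here it increases when the weight becomes large. The trade-off between the budgets $B_i$ and the price $\sum_i n/B_i$ is the one identified by Lattimore (2015).

### 3.2 Ratchet-INF

Ratchet-INF plays in epochs of lengths $n_k=K2^{k-1}$. Epoch $k$ runs Ratchet$(n_k,B_k)$, with price $\rho_k$ and overflows $a_{k,i}$. The algorithm starts from $A_{1,i}=K$ and $B_{1,i}=0$ and sets

$$A_{k+1,i}=A_{k,i}+a_{k,i}+\rho_k,\qquad B_{k+1,i}=\frac{B_{k,i}}2+\frac{a_{k,i}+\rho_k+P_{k+1,i}}{1000}.\tag{4}$$

The *reserve payments* $P_{k,i}$ keep the budgets from decaying when the lead stalls for many epochs. They are defined separately for each arm, so we drop the index $i$. Let $z_k$ be the largest number of the form $K2^m$, with integer $m\ge0$, that does not exceed $\min\{n_k,A_k\}$. Put

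$$u_k=\frac{n_k}{z_k},\qquad \sigma_k=1+\sum_{m<k:\,z_m<z_k}u_m,\qquad P_k=\frac{z_k}{\phi(\log_2(ku_k/\sigma_k))},\qquad\phi(g)=(1+|g|)^{3/2}.$$

### 3.3 Kelly-Ratchet

The second algorithm alternates Ratchet with betting phases. A betting phase follows a *plan* $(j,q,\lambda,\Lambda,c)$, which consists of:

- an arm $j$ and a rational baseline $q\in(0,1)$;
- rational betting fractions $\lambda_i\in(0,1/q)$ for $i\ne j$;
- an integer $\Lambda\ge3$ and a rational promised rate $c>0$.

Fix an enumeration of the plans and let $\psi(n)=\log\log(n+3)$. A plan is *admitted* at time $n$ if its index, $\Lambda$, $c$, and $\sum_{i\ne j}\big(\frac1{\lambda_i}+\frac1{1-q\lambda_i}\big)$ are all at most $\psi(n)$. Each plan has a *debt*, initially zero. An admitted plan is *eligible* if its debt is at most $(\log n)^{3/4}$. Each arm has a *wealth* $W_i$, initially zero.

> **Algorithm 2: Kelly-Ratchet**
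>
> Play $K$ rounds arbitrarily. Then repeat the following cycle, where $n$ is the number of rounds played before the cycle.
>
> 1. Select an eligible plan with the smallest $c$, if there is one.
> 2. Run Ratchet$(n,W/24)$, with price $\rho$ and overflows $a$. Set $W_i\leftarrow(W_i+a_i)/2+\rho$ for all $i$.
> 3. If a plan was selected, run its betting phase. Let $n'$ be the total number of rounds played so far.
> 4. The *charge* of the cycle is $\sum_t(\ell_{t,I_t}-\hat\ell_{t,j})+25\rho(n',W/24)$, where the sum is over its betting rounds. If a plan was selected, add the *excess*, $\text{charge}-c\log(n'/n)$, to its debt.

A betting phase starts with stakes $S_i=\min\{W_i/2,n\}$ for $i\ne j$. It stops before round $t$ if one of the following holds:

- (a) $t>\Lambda n$;
- (b) $S_i<t/\Lambda$ for some $i\ne j$;
- (c) arms other than $j$ have been played $\Lambda$ times in the phase;
- (d) the sum of $\hat\ell_{s,j}-q$ over the phase exceeds $n/\Lambda$.

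Otherwise each arm $i\ne j$ is played with probability $w_{t,i}=1/(\lambda_iS_i)$, and $j$ is played with the remaining probability. If $i\ne j$ is played, the agent draws $X\sim\mathrm{Bernoulli}(\ell_{t,i})$ and multiplies $S_i$ by

$$M_i(X)=1+\lambda_i(X-q).$$

In every betting round, each $W_i$ with $i\neq j$ changes by the change in $S_i$ plus $q-\hat\ell_{t,j}$.

Admission and (b) give $1-w_{t,j}\le\psi(n)^2/(2n)\le1/2$, so $\hat\ell_{t,j}\le2$. In a nonempty phase, $W_i-S_i$ starts at no less than $2n/\Lambda$. By (d), it falls by at most $n/\Lambda+2\le 2n/\Lambda$. Thus $W_i\ge S_i>0$ throughout the phase.

## 4. Main Results

### 4.1 Finite-Time Bounds

The first theorem makes no assumption on the environment. For a reference arm $*$, define the *recent lead*

$$m_{t,i}=\max_{1\le s\le s'\le t}\ \frac st\,\max\{0,\operatorname{ess\,inf}G_i(s,s')\}.$$

For a deterministic sequence, this is the largest advantage of $*$ over $i$ on a past interval, discounted by the age of the interval.

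**Theorem 1.** *In every environment, for every arm $*$ and every $T$, Ratchet-INF satisfies*

$$\overline{Reg}_T(*)\lesssim\sum_{t=1}^T\ \inf_{y>0}\Big\{\frac yt+\sum_{i\ne *}\frac1{y+m_{t,i}}\Big\}.$$

*In particular, $\overline{Reg}_T\lesssim\sqrt{KT}$.*

Under (1), the lead may be acquired early and then stall for a long time, so $m_{t,i}$ can be much smaller than $\Delta_it$. The next theorem covers this case.

**Theorem 2.** *In the adversarial regime with gaps (1), for $T\ge2$, Ratchet-INF satisfies*

$$\overline{Reg}_T\lesssim\sum_{i\ne *}\frac{\log T+\log^2(1/\Delta_i)}{\Delta_i}+\sqrt{K\tau}.$$

The regime contains i.i.d. Bernoulli losses, so the leading term cannot be improved beyond constants (Lai and Robbins, 1985).

### 4.2 The Exact Constant

**Theorem 3.** *Kelly-Ratchet satisfies $\overline{Reg}_T\lesssim\sqrt{KT}$ in every environment and for every $T$. If the environment has convergent averages (2) and $\theta$ has a unique smallest entry $\theta_*$, then*

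$$\limsup_{T\to\infty}\frac{\overline{Reg}_T}{\log T}\le\sum_{i\ne *}\frac{\theta_i-\theta_*}{\operatorname{kl}(\theta_i,\theta_*)}.$$

On i.i.d. Bernoulli losses, the right-hand side is a lower bound for every algorithm that has subpolynomial regret on all Bernoulli instances (Lai and Robbins, 1985). In this sense, i.i.d. Bernoulli losses are the hardest among all environments with the given limiting averages. By the ergodic theorem, the bound also holds on almost every realization of a stationary ergodic loss process with a unique best mean, without any mixing condition.

### 4.3 Why Tsallis-INF Is Not Enough

**Theorem 4.** *Consider Tsallis-INF with $K=2$, importance-weighted estimators, and learning rate $2/\sqrt t$, as in Zimmert and Seldin (2021, Theorem 1). For every sufficiently large $T$, each of the following exists and satisfies (1) with $\tau=1$ and gap $1/16$:*

1. *a deterministic loss sequence with $\overline{Reg}_T\gtrsim\log^2T$;*
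2. *an adaptive adversary with $\overline{Reg}_T\gtrsim\sqrt T$.*

The proof is in Appendix B.

### 4.4 Intuition

Tsallis-INF plays an arm with estimated deficit $D$ with probability about $t/D^2$. At this rate of exploration, the fluctuations of $D$ are as large as $D$ itself (compare Pogodin and Lattimore, 2019). A temporary reversal of the losses can therefore erase the estimated lead while the true lead remains linear.

Ratchet uses the same inverse-square formula, but only as a lower bound on the weight. It evaluates the formula on the overflow, which never decreases. The overflow of arm $i$ is also a permanent gain of the agent relative to $i$. This gain pays for a larger budget against $i$ in later epochs, which lowers their price.

In a betting phase, sampling with probability $1/(\lambda_iS_i)$ turns the importance-weighted update into a multiplicative bet on $S_i$. With the log-optimal bet (Kelly, 1956), $\log S_i$ grows by $\operatorname{kl}(\theta_i,\theta_*)$ per sample. Since $S_i$ grows only linearly in time, about $\log(T)/\operatorname{kl}(\theta_i,\theta_*)$ samples are taken. For i.i.d. bandits, the representation of the divergence as an optimal logarithmic growth rate appears in Honda and Takemura (2010). A related sampling rule appears in Honda and Takemura (2011).

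## 5. Intermediate Regimes Between Stochastic and Adversarial

**Corollary 5.** *Let $\tau\geq1$ and $T\ge 2$. Suppose that $G_i(\lceil t/4\rceil,t)\ge\Delta_it/4$ almost surely for all $i\ne *$ and $\tau\le t\le T$. Then Ratchet-INF satisfies*

$$\overline{Reg}_T(*)\lesssim\sum_{i\ne *}\frac{\log T}{\Delta_i}+\sqrt{K\tau}.$$

**Proof.** For $t\ge\tau$ we have $m_{t,i}\ge\Delta_it/16$. In Theorem 1, let $y\to0$ for these $t$ and take $y=\sqrt{Kt}$ for the others. ∎

The corollary has three direct applications. In each, the underlying gaps $\Delta_i$ are positive for $i\ne *$, with minimum $\Delta_{\min}$. The arm $*$ is a best arm for $T\geq\tau$, and the worst-case bound covers $T<\tau$. The conclusion therefore holds for $\overline{Reg}_T$.

*Stochastic and stochastically constrained regimes.* Here $\mu_{t,i}-\mu_{t,*}=\Delta_i$, and we take $\tau=1$.

*Moderately contaminated regime.* By each time $t\ge\tau$, at most $t\Delta_i/4$ losses of arm $i$ and at most $t\Delta_{\min}/4$ losses of arm $*$ have been replaced, at locations chosen in advance. Every lead on a subinterval of $[1,t]$ changes by at most $\Delta_it/2$, so the corollary applies.

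*Corrupted means.* Suppose that $\sum_t\|\mu_t-\theta\|_\infty\le C$ almost surely. Taking $\tau=1+4C/\Delta_{\min}$ gives

$$\overline{Reg}_T\lesssim\sum_{i\ne *}\frac{\log T}{\Delta_i}+\sqrt{\frac{KC}{\Delta_{\min}}}.$$

For equal gaps, the second term matches the corruption term in the lower bound of Ito (2021). The bounds for Tsallis-INF have an extra logarithm under the square root, which Ito conjectured to be necessary. In this corruption model it is not.

## 6. Proofs

### 6.1 Key Lemmas

The proofs rest on four lemmas, which are proved in Appendix A. The first says that overflow is negative regret. The second says that a lead which is large compared with the budgets must produce overflow.

**Lemma 6.** *Conditionally on the history before a run of Ratchet$(n,B)$, for every arm $i$ and every $r\le n$,*

$$\mathbb E\sum_{t=1}^r(\ell_{t,I_t}-\ell_{t,i})\le24\rho+6B_i-\tfrac34\,\mathbb E\,O_{r,i}.$$

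**Lemma 7.** *Consider consecutive complete runs of Ratchet with fixed lengths, whose budgets may depend on the past. Let $i\ne *$, and let $[s,s']$ be a fixed interval within these runs such that $G_i(s,s')\ge G>0$ almost surely. Put*

$$Z=\sum_{\text{runs}}(B_i+B_*+a_i+a_*+\rho).$$

*Then, conditionally on the history before the first run, $\mathbb E(G/Z)^p\le C_p$ for every $p\ge1$, where $C_p$ depends only on $p$.*

The third lemma is deterministic.

**Lemma 8.** *For each arm and each $N$, the reserve payments satisfy $\sum_{k\le N}P_k\le12A_N$. For every nonempty $\mathcal K\subseteq\{1,\dots,N\}$,*

$$\sum_{k\in\mathcal K}\frac{n_k}{P_k}\lesssim Q+Q^{3/4}\bar\sigma^{1/4}+U\phi(\log_2(NU)),$$

*where $Q=(N\sum_{k\in\mathcal K}u_k^2)^{1/2}$, $U=\max_{k\in\mathcal K}u_k$, and $\bar\sigma=1+\sum_{k\le N}u_k$.*

The last lemma provides a plan that keeps its promise.

**Lemma 9.** *Assume (2) with a unique best arm, and let $c>c(\theta)$ be rational. There are $q$, $\lambda$, and constants $C,\delta>0$ with the following property. For every sufficiently large $\Lambda$ and every $n\ge n_0(\Lambda)$, a cycle that uses the plan $(*,q,\lambda,\Lambda,c)$ satisfies*

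$$\mathbb E[\text{excess}\mid\mathcal F_{2n}]\le CY-\delta\log\Lambda,\qquad|\text{excess}|\le C_\Lambda Y.$$

*Here $Y=\max_{i\ne *}\max\{1,2n/W_i\}$ is evaluated at the start of the betting phase, and $C_\Lambda$ does not depend on $n$.*

### 6.2 Proofs of Theorems 1 and 2

Since $m_{t,i}\le t$, each summand with $t\le K$ in Theorem 1 is at least $1/4$. Both theorems are therefore trivial for $T\le K$. Assume $T>K$, let $N$ be the epoch containing $T$, and put

$$R=\sum_{k\le N}\rho_k,\qquad V=\sum_{k<N}a_{k,*}.$$

By (4) and Lemma 8, for every $k$ and $i$,

$$\sum_{m\le k}B_{m,i}\le\frac{26}{1000}A_{k,i}\le\frac{A_{k,i}}{24}.\tag{5}$$

We have $\rho_1=\sqrt{K(K-1)}\ge K/2$, and hence $A_{N,*}\le V+3R$. Summing Lemma 6 over the epochs and using (5) gives

$$\overline{Reg}_T(*)\le\mathbb E[25R-V/2],\qquad\sum_{k\le N}B_{k,*}\le R+V.\tag{6}$$

**Proof of Theorem 1.** Fix $2\le k\le N$, a round $t$ in epoch $k-1$, and an arm $i\neq *$ with $m_{t,i}>0$. Let $[s,s']$ attain $m_{t,i}$, and let $k_0$ be the epoch containing $s$. Apply Lemma 7 to epochs $k_0,\dots,k-1$ with $G=(t/s)m_{t,i}$.

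By (4), every arm $h$ satisfies $B_{k,h}\gtrsim2^{m-k}(B_{m,h}+a_{m,h}+\rho_m)$ for $m<k$. Thus

$$Z\lesssim2^{k-k_0}(B_{k,i}+B_{k,*})\lesssim\frac ts(B_{k,i}+B_{k,*}),$$

which means that $B_{k,i}+B_{k,*}\gtrsim m_{t,i}Z/G$. For every $y>0$ it follows that

$$\mathbb E\frac1{y+B_{k,i}+B_{k,*}}\lesssim\frac{\mathbb E[1+G/Z]}{y+m_{t,i}}\lesssim\frac1{y+m_{t,i}}.$$

The resulting bound also holds when $m_{t,i}=0$.

Now use (3) with $y+B_{k,*}/100$ in place of $y$. Since $t\le n_k$,

$$\mathbb E\Big[\rho_k-\frac{B_{k,*}}{400}\Big]\lesssim n_k\inf_{y>0}\Big\{\frac yt+\sum_{i\ne *}\frac1{y+m_{t,i}}\Big\}.$$

Average over the $n_k/2$ rounds $t$ of epoch $k-1$ and sum over $k$. The term $\rho_1\le K$ is covered by the first $K$ summands of the theorem. By (6), $\mathbb E[R-(R+V)/400]$ is at most a constant times the claimed sum. Finally, $25R-V/2\le26\,(R-(R+V)/400)$, so (6) proves the bound. Taking $y=\sqrt{Kt}$ gives the worst-case guarantee. ∎

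**Proof of Theorem 2.** For $T<\tau$ we use Theorem 1. Otherwise $*$ is a best arm, and it suffices to bound the right-hand side of (6).

Since $B_k\ge B_{k-1}/2$, inequality (3), applied with the $j$ and $x$ of epoch $k-1$, gives $\rho_k\le4\rho_{k-1}$. In particular, $\rho_k\le4A_{k,i}$ for all $k$ and $i$.

*Bounding $\bar\sigma_i$.* We have $u_{k,i}\le1+2n_k/A_{k,i}$. Let $j$ and $b_i$ be those of epoch $k$. For $i\ne j$, (3) and (5) give $b_i\lesssim A_{k,i}$, so $\sum_{i\ne j}n_k/A_{k,i}\lesssim\rho_k$. If $j\ne *$, then $\rho_k\ge n_k/b_*$, and hence $n_k/A_{k,j}\le4b_*\lesssim B_{k,*}+\rho_k$. Summing over $k$ and using (6),

$$\sum_{i\ne *}\bar\sigma_i\lesssim KN+R+V.\tag{7}$$

*Early epochs.* Epoch $k$ is preceded by $n_k-K$ rounds. Let $\epsilon=1/1000$ and

$$\mathcal K=\Big\{2\le k\le N:\ n_k-K\ge\tau,\ \ \sum_{m<k}\rho_m\ge\epsilon V\Big\}.$$

This is a random, possibly empty, final segment of the epochs. Let $k$ be the last epoch outside it. Either $n_k\le\tau+K$, or $\sum_{m\le k}\rho_m\le5\epsilon V$. In both cases

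$$\sum_{m\notin\mathcal K}\rho_m\le5\epsilon V+C(\sqrt{K\tau}+K).$$

*Late epochs.* For $k\in\mathcal K$, (3) and (4) give $\rho_k\le1000\sum_{i\ne *}n_k/P_{k,i}$. We apply Lemma 8 to each arm. Young's inequality bounds $Q_i^{3/4}\bar\sigma_i^{1/4}$ by an arbitrarily small multiple of $\bar\sigma_i$ plus a multiple of $Q_i$. With (7), we obtain

$$R\le5\epsilon V+\epsilon(R+V)+C\Big(\sqrt{K\tau}+KN+\sum_{i\ne *}\big[Q_i+U_i\phi(\log_2(NU_i))\big]\Big),\tag{8}$$

where the last sum is omitted if $\mathcal K$ is empty. Thus $25R-V/2$ is at most a constant times the expression in large parentheses.

*Taking expectations.* For $k\le N$ with $n_k-K\ge\tau$, apply Lemma 7 to all rounds before epoch $k$, with $G=\Delta_in_k/2$. Call the resulting sum $Z_{k,i}$, and put $\xi_{k,i}=1+\Delta_in_k/Z_{k,i}$. For the other $k$, put $\xi_{k,i}=1$. These variables have bounded moments, and (5) gives $Z_{k,i}\le2(A_{k,i}+A_{k,*})$.

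For $k\in\mathcal K$ we have $A_{k,*}\le A_{k,i}+V\lesssim A_{k,i}$, so $u_{k,i}\lesssim\xi_{k,i}/\Delta_i$. Jensen's inequality gives $\mathbb EQ_i\lesssim N/\Delta_i$.

Let $\Xi_i=\max_{k\le N}\xi_{k,i}$, so that $\mathbb E\,\Xi_i^4\lesssim N$. The inequality $\Xi v^{3/2}\le\Xi^4+v^2$ gives

$$U_i\phi(\log_2(NU_i))\lesssim\frac{\Xi_i^4+\log^2(2N\Xi_i)+\log^2(1/\Delta_i)}{\Delta_i}.$$

The expectation of this term is $O((N+\log^2(1/\Delta_i))/\Delta_i)$. Since $N\lesssim\log T$, the theorem follows from (6) and (8). ∎

### 6.3 Proof of Theorem 3

*Accounting.* Fix any arm $*$. For cycle $m$, let $L_m=W_*+a_*$, where $W_*$ is the wealth before the run of Ratchet. By Lemma 6, the regret in step 2 plus the change in $W_*$ is at most $25\rho-L_m/4$ in expectation.

In a betting round, the expected change in $S_i$ is $\mu_{t,i}-q$. The expected change in $W_*$ is therefore $\mu_{t,*}-\mu_{t,j}$, also when $*=j$. So the regret plus the change in $W_*$ has the same expectation as $\ell_{t,I_t}-\hat\ell_{t,j}$. This last quantity is nonpositive when $I_t=j$, and by (c) its partial sums over a phase are at most $\Lambda$.

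A run cut short by the horizon has expected regret at most $25\rho+W_*$. The term $25\rho$ of each run after the first is included in the preceding charge. Since wealth is nonnegative, for $T>K$ we get

$$\overline{Reg}_T(*)\le26K+\psi(T)+\mathbb E\Big[\sum_m\text{charge}_m-\frac L4\Big],\qquad L=\sum_mL_m,\tag{9}$$

where both sums run over the cycles completed by time $T$.

A cycle ending at time $n'$ has charge at most $26\sqrt{Kn'}$, and $n'$ at least doubles from one cycle to the next. This proves the worst-case bound.

*Regular cycles.* Now assume (2), let $*$ be the best arm, and fix a rational $c>c(\theta)$. From here on, constants may depend on $K$, $c$, and the environment, but not on $T$.

Let cycle $m$ start after $n_m$ rounds, and let $W^+$ be the wealth after its step 2. If $n_m$ is at least some constant $n_0$, then $G_i(n_m+1,2n_m)\ge\Delta_in_m/2$. The sum $Z$ in Lemma 7 for this run is $O(W_i^++L_m)$. Hence there is a variable $\xi_m\ge1$ such that

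$$n_m\lesssim\xi_m\Big(\min_{i\ne *}W_i^++L_m\Big),\tag{10}$$

and each moment of $\xi_m$, conditionally on the start of the cycle, is bounded by a constant.

Call the cycle *regular* if $n_m\ge n_0$ and $L_m\le\min_{i\ne *}W_i^+$. In a regular cycle, $Y\lesssim\xi_m$. We can therefore fix $\Lambda$ in Lemma 9 so large that

$$C\,\mathbb E\big[Y\mathbb 1\{\text{regular}\}\mid\mathcal F_{n_m}\big]\le\delta\log\Lambda.\tag{11}$$

Call the resulting plan $\pi$. Enlarge $n_0$ so that $\pi$ is admitted and Lemma 9 applies from time $n_0$ on.

Put $\Xi=1+\psi(T)^2+\max\{\xi_m:n_0\le n_m\le T\}$. There are $O(\log T)$ cycles, so $\mathbb E\,\Xi^p=O(\log T)$ for every fixed $p$. Applying this with larger and larger exponents shows that $\mathbb E\,\Xi^p=(\log T)^{o(1)}$ for every fixed $p$.

*Bounding individual charges.* A regular cycle has charge $O(\Xi)$, whichever plan it uses. If it has no betting rounds, (3) gives $\rho(n',W/24)\lesssim Y$. Otherwise (b) and admission give $W_i\ge S_i\ge n'/\psi(T)^2$ for $i\ne j$ at its end, so $\rho(n',W/24)\lesssim\psi(T)^2$.

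By (10), an irregular completed cycle starts by time $O(\Xi(1+L))$. It therefore ends by time $O(\Xi^2(1+L))$. The number of such cycles and the sum of the positive parts of their charges are thus $O(\Gamma)$, where

$$\Gamma=\Xi(1+\sqrt L).$$

*The debt of $\pi$.* Consider the cycles with $n_0\le n_m\le T$ that use $\pi$. Let $X_m$ be the excess if the cycle is regular, and $-\delta\log\Lambda$ if it is not. For all other cycles let $X_m=0$.

By Lemma 9 and (11), the $X_m$ are supermartingale increments with $|X_m|\lesssim\xi_m$. By Doob's inequality, their partial sums are bounded above by a variable $J\ge0$ with $\mathbb EJ^2=O(\log T)$. Up to time $T$, the debt of $\pi$ is thus at most $J+O(\Gamma)$. Since $n_m\ge2^m$, the plan $\pi$ is eligible in all but $O((J+\Gamma)^{4/3})$ cycles.

*Finishing the proof.* The sum of the charges consists of the final debts, the promised amounts of the selected plans, and the charges of cycles without a plan.

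- At most $\psi(T)$ plans are used. Each was eligible when last selected, so its final debt is at most $(\log T)^{3/4}+O(\Gamma)$.
- When $\pi$ is eligible, the selected plan promises a rate of at most $c$. These promised amounts total at most $c\log T$.
- Each other cycle contributes $O(\Xi)$, apart from a total of $O(\Gamma)$ from irregular cycles.

Therefore

$$\sum_m\text{charge}_m\le c\log T+C\,\Xi\big((\log T)^{3/4}+J^{4/3}+\Gamma^{4/3}\big).$$

By Young's inequality, $C\,\Xi\,\Gamma^{4/3}\le L/4+O(\Xi^7)$. By Hölder's inequality, $\mathbb E[\Xi J^{4/3}]\le(\log T)^{2/3+o(1)}$. Inequality (9) now gives $\overline{Reg}_T(*)\le(c+o(1))\log T$. For large $T$ the arm $*$ attains the pseudo-regret. Letting $c\downarrow c(\theta)$ completes the proof. ∎

## 7. Discussion

We have shown that a persistent cumulative lead suffices for the optimal logarithmic rate. Convergence of the averages suffices for the optimal constant. Neither guarantee costs more than a constant factor in the worst case.

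The results have several limitations. They concern pseudo-regret, and the logarithmic bounds assume a unique best arm. We have not optimized the constants of Ratchet-INF, and the search over plans makes Kelly-Ratchet a purely asymptotic construction. It would be useful to have one practical algorithm with all three guarantees.

We do not know whether the additive term $\log^2(1/\Delta_i)/\Delta_i$ in Theorem 2 can be removed. Theorem 4 rules out the optimal rate for Tsallis-INF, but it leaves open a polylogarithmic bound against oblivious adversaries.

## Appendix A. Support Lemmas for Section 6

### A.1 Proof of Lemma 6

Write $\bar w_{t,i}=\max_{s\le t}w_{s,i}$, so that $1/\eta_{t,i}=2\sqrt{n/\bar w_{t,i}}$.

*Weights increase slowly.* From $e^y\ge1+y$ and $o_{t,i}\ge0$ we get

$$\nu_t\sum_iw_{t,i}\eta_{t,i}\le\sum_iw_{t,i}\eta_{t,i}\hat\ell_{t,i}\le\frac1{2\sqrt n}.$$

Also $\sum_iw_{t,i}\eta_{t,i}\ge\sum_iw_{t,i}^{3/2}/(2\sqrt n)\ge1/(2\sqrt{nK})$. Hence $\nu_t\le\sqrt K\le\sqrt n$. Since $o_{t,i}\le\hat\ell_{t,i}$, this gives $w_{t+1,i}\le e^{1/2}w_{t,i}$.

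*Summation by parts.* Fix an arm and drop its index. For any function $f$,

$$\sum_{t\le r}\frac{f(w_t)-f(w_{t+1})}{\eta_t}=\frac{f(\bar w_{r+1})-f(w_{r+1})}{\eta_{r+1}}-\sum_{t\le r}\frac{f(\bar w_{t+1})-f(\bar w_t)}{\eta_t}.\tag{12}$$

To see this, let $d_t=f(\bar w_t)-f(w_t)$. Then $d_1=0$ and $d_{t+1}/\eta_t=d_{t+1}/\eta_{t+1}$, because the rate changes only when $d_{t+1}=0$.

Take $f=\log$. For $\delta_t=\log(\bar w_{t+1}/\bar w_t)\in[0,1/2]$ we have

$$\frac1{\eta_t}-\frac1{\eta_{t+1}}=\frac{1-e^{-\delta_t/2}}{\eta_t}\ge\frac{\delta_t}{3\eta_t}.$$

The update rule and (12) therefore give

$$\sum_{t\le r}(\hat\ell_{t,i}-\nu_t)=O_{r,i}+H_i-E_i,\tag{13}$$

where

$$H_i=\frac{\log(\bar w_{r+1,i}/w_{r+1,i})}{\eta_{r+1,i}},\qquad0\le E_i\le6\sqrt n\,(w_{1,i}^{-1/2}-1)\le6b_i.$$

Using $\log y\le\sqrt y$ and the lower bound on the weights, we also have

$$0\le H_i\le2\sqrt{n/w_{r+1,i}}\le2(b_i+O_{r,i}).\tag{14}$$

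*One round.* Drop the time index and write $w'=w_{t+1}$. Put $y_i=\hat\ell_i-\ell_I\ge-1$ and $d(v,w)=v\log(v/w)-v+w$. Both $w$ and $w'$ sum to one, so the update rule gives

$$\ell_I-\nu=\sum_iw_i'o_i+\sum_i\frac{w_i-w_i'}{\eta_i}+\sum_i\Big[(w_i-w_i')y_i-\frac{d(w_i',w_i)}{\eta_i}\Big].$$

We call the three sums the overflow, penalty, and stability terms.

*Stability.* Maximizing over $w_i'$ bounds the bracket by $w_i(e^{-\eta_iy_i}-1+\eta_iy_i)/\eta_i\le\eta_iw_iy_i^2$. The conditional expectation of this is at most $\eta_i(1-w_i)$. Moreover, $\eta_j(1-w_j)\le\sum_{i\ne j}w_i/(2\sqrt n)\le\sum_{i\ne j}\eta_i$. The expected total stability is thus at most $\mathbb E\sum_{i\ne j}\sqrt{n\bar w_{r+1,i}}$.

*Penalty.* Use (12) with $f(w)=w$. For $i\ne j$ the total is at most

$$2\sqrt{n\bar w_{r+1,i}}-4\sqrt n\big(\sqrt{\bar w_{r+1,i}}-\sqrt{w_{1,i}}\big)=\frac{4n}{b_i}-2\sqrt{n\bar w_{r+1,i}}.$$

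For $j$ it is at most $(\bar w_{r+1,j}-w_{r+1,j})/\eta_{r+1,j}\le\min\{2\sqrt n,H_j\}$.

*Overflow.* If $o_{t,i}>0$, then $w_{t+1,i}=n/(b_i+O_{t,i})^2$. Comparison with an integral bounds the total for arm $i$ by $n/b_i$. For $j$ it is also at most $O_{r,j}/4$.

*Combining the terms.* Since $\sqrt{n\bar w_{r+1,i}}\ge n/b_i$,

$$\mathbb E\sum_{t\le r}(\ell_{t,I_t}-\nu_t)\le4\sum_{h\ne j}\frac n{b_h}+\mathbb E\min\Big\{\frac52\sqrt n,\ H_j+\frac{O_{r,j}}4\Big\}.$$

Subtract the expectation of (13). For $i\ne j$ we have $E_i\le6b_i-6\sqrt n$, so the regret is at most

$$4\sum_{h\ne j}\frac n{b_h}+6x+6B_i-\mathbb EO_{r,i}\le24\rho+6B_i-\mathbb EO_{r,i}.$$

For $i=j$, the inequality $w_{1,j}\ge3/4$ gives $E_j\le6\sqrt n(1-w_{1,j})\le3\sum_{h\ne j}n/b_h$. The regret is then at most $7\rho-\frac34\mathbb EO_{r,j}$. ∎

### A.2 Proof of Lemma 7

In each run put $\beta_h=b_h+a_h$, and let $Z'=\sum_{\text{runs}}(\beta_i+\beta_*)$. By (3), $Z'\le8Z$.

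By (13) and (14), the partial sums of $\hat\ell_{t,h}-\nu_t$ in a run lie in $[-6\beta_h,3\beta_h]$. The sum over any subinterval of the run is thus at most $9\beta_h$ in absolute value. Also $\nu_t\le\beta_h$ and $1/w_{t,h}\le\beta_h^2/n$.

Fix $z>0$ and put $v_t=1/w_{t,i}+1/w_{t,*}$. On the event $\{Z'\le z\}$ we have

$$\sum_{t=s}^{s'}(\hat\ell_{t,*}-\hat\ell_{t,i})\ge-9z,\qquad\max_{s\le t\le s'}\hat\ell_{t,*}\le10z,\qquad\sum_{t=s}^{s'}v_t\le z^2.$$

Let $X_t=(\min\{\hat\ell_{t,*},10z\}-\hat\ell_{t,i})/(10z)\le1$. Since $e^y\le1+y+y^2$ for $y\le1$, the product over $s\le t\le s'$ of

$$\exp\Big(X_t+\frac{\mu_{t,i}-\mu_{t,*}}{10z}-\frac{v_t}{100z^2}\Big)$$

has expectation at most one. On $\{Z'\le z\}$ the product is at least $e^{G/(10z)-1}$. Markov's inequality gives $\mathbb P(G/Z'\ge y)\le e^{1-y/10}$ for all $y>0$, which bounds all moments. ∎

### A.3 Proof of Lemma 8

The sequence $z_k$ is nondecreasing. Call a maximal block on which it is constant a *level*. Within a level, $\sigma_k$ is constant and $u_k$ doubles at each step. Hence $g_k=\log_2(ku_k/\sigma_k)$ increases by at least one at each step. The payments in a level with value $z$ therefore total at most $2z\sum_{m\ge1}m^{-3/2}\le6z$. The distinct values of $z$ total at most $2A_N$, which proves the first claim.

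For the second claim, note that $n_k/P_k=u_k\phi(g_k)\lesssim u_k2^{|g_k|/4}$. We split $\mathcal K$ into three parts.

*Epochs with $g_k\le0$.* By Hölder's inequality, their contribution is at most a constant times

$$\bar\sigma^{1/4}\sum_{k\in\mathcal K}u_k^{3/4}k^{-1/4}\le\bar\sigma^{1/4}\Big(\sum_{k\in\mathcal K}u_k^2\Big)^{3/8}\Big(\sum_{k\le N}k^{-2/5}\Big)^{5/8}\lesssim\bar\sigma^{1/4}Q^{3/4}.$$

*Epochs with $g_k>0$ and $u_k\le\sigma_k$.* Let $s_k=\sum_{m\in\mathcal K,\,m\le k}u_m\le Q$. For these epochs, $s_k\le\sigma_k+2u_k\le3\sigma_k$. Their contribution is at most a constant times

$$N^{1/4}\sum_{k\in\mathcal K}\frac{u_k^{5/4}}{s_k^{1/4}}\le N^{1/4}\Big(\sum_{k\in\mathcal K}\frac{u_k}{\sqrt{s_k}}\Big)^{1/2}\Big(\sum_{k\in\mathcal K}u_k^{3/2}\Big)^{1/2}\lesssim Q.$$

In the last step, the two sums are at most $2\sqrt Q$ and $N^{-1/2}Q^{3/2}$, respectively.

*Epochs with $u_k>\sigma_k$.* Each such $u_k$ is a power of two that exceeds all earlier $u_m$. These values total at most $2U$, and $0<g_k\le\log_2(NU)$ for each of them. ∎

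### A.4 Proof of Lemma 9

*Choosing the bets.* Take rationals with $\theta_*<q<p_i<\theta_i$ for $i\neq *$, and put $\lambda_i=(p_i-q)/(q(1-q))$. Then $M_i(1)=p_i/q$ and $M_i(0)=(1-p_i)/(1-q)$.

Let $X\sim\mathrm{Bernoulli}(\theta_i)$. The growth rate $\gamma_i=\mathbb E\log M_i(X)$ approaches $\operatorname{kl}(\theta_i,\theta_*)$ as $p_i\uparrow\theta_i$ and $q\downarrow\theta_*$. We can thus arrange that $\gamma_i>0$ and $c_0=\sum_{i\ne *}\Delta_i/\gamma_i<c$.

The expectation of $1/M_i$ is strictly decreasing in the mean of $X$, and it equals one at mean $p_i$. Hence $\mathbb E[1/M_i(X)]<1$. By continuity, there are $\kappa\in(1,2]$ and $\alpha>0$ with $\mathbb E\,M_i(X)^{-\kappa}\le1-\alpha$ for all $i\ne *$.

Below, expectations are conditional on $\mathcal F_{2n}$, and sums over $t$ run over the betting rounds. Constants $C$ do not depend on $\Lambda$. The terms $o(1)$ tend to zero as $n\to\infty$ for fixed $\Lambda$, uniformly over the history. Let $y_{t,i}=t/S_i$, evaluated before round $t$. In betting rounds, $y_{t,i}\le\Lambda$ and $w_{t,i}=y_{t,i}/(\lambda_it)$.

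*Averaging.* By (c), the phase splits into at most $\Lambda+1$ intervals with constant stakes. On each of them, the sequences $h_t=w_{t,i}$ and $h_t=w_{t,i}y_{t,i}^\kappa$ are monotone and $O_\Lambda(1/n)$. By (2), the sum of $\mu_t-\theta$ over any subinterval of $[1,\Lambda n]$ is $o(n)$. Summation by parts gives, pathwise and in every coordinate,

$$\sum_th_t(\mu_t-\theta)=o(1).\tag{15}$$

*The cost of sampling.* The conditional drift of $\log S_i$ is $w_{t,i}$ times an affine function of $\mu_{t,i}$, whose value at $\theta_i$ is $\gamma_i$. The conditional drift of $S_i$ is at most one, and $S_i$ starts at no less than $n/Y$. By (15) and Jensen's inequality,

$$\gamma_i\,\mathbb E\sum_tw_{t,i}\le\log(1+\Lambda Y)+o(1)\le\log\Lambda+Y+o(1).\tag{16}$$

Applying (15) again,

$$\mathbb E\sum_t(\ell_{t,I_t}-\hat\ell_{t,*})=\sum_{i\ne *}\Delta_i\,\mathbb E\sum_tw_{t,i}+o(1)\le c_0(\log\Lambda+Y)+o(1).$$

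*The final price.* The conditional expectation of $y_{t+1,i}^\kappa$ is

$$(1+1/t)^\kappa\,y_{t,i}^\kappa\,\big(1-w_{t,i}f_i(\mu_{t,i})\big),$$

where $f_i$ is affine and $f_i(\theta_i)\ge\alpha$. Summing over the phase and using (15), we obtain

$$\mathbb E\,y_{n'+1,i}^\kappa\le(3Y)^\kappa+\mathbb E\sum_t\frac{3y_{t,i}^\kappa-\alpha y_{t,i}^{\kappa+1}/\lambda_i}t+o(1)\le(3Y)^\kappa+C\log\Lambda+o(1).$$

The last step holds because the numerator is bounded above as a function of $y_{t,i}\geq0$. Thus, for large $n$,

$$\mathbb E\,y_{n'+1,i}\le C\big(Y+(\log\Lambda)^{1/\kappa}\big).\tag{17}$$

By (3) and $W_i\ge S_i$, we have $\rho(n',W/24)\le24\sum_{i\ne *}y_{n'+1,i}$.

*The length of the phase.* By Markov's inequality, (16), and (17), the probability of stopping by (b) or (c) is at most $C(Y+\log\Lambda)/\Lambda$.

We have $q>\theta_*$ and $\hat\ell_{t,*}\le\ell_{t,*}+2(1-w_{t,*})$. The sum in (d) is therefore at most the martingale $\sum_t(\ell_{t,*}-\mu_{t,*})$ plus $o(n)$. By Kolmogorov's inequality, (d) has probability $o(1)$.

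If none of (b)–(d) occurs, then $n'=\Lambda n$. Altogether,

$$\mathbb E[\text{excess}]\le CY-(c-c_0)\log\Lambda+C(\log\Lambda)^{1/\kappa}+\frac{C\log^2\Lambda}\Lambda+o(1).$$

Since $\kappa>1$, this proves the first claim with $\delta=(c-c_0)/2$.

For the second claim, the betting sum in the charge lies between $-2\sum_t(1-w_{t,*})=-O_\Lambda(1)$ and $\Lambda$. The final price is $O_\Lambda(1)$ after a nonempty phase and $O(Y)$ after an empty one. ∎

## Appendix B. Proof of Theorem 4

We omit integer rounding. Let $D_t=\sum_{s\le t}(\hat\ell_{s,2}-\hat\ell_{s,1})$, let $D^-=\max\{-D,0\}$, and define

$$F_t(D)=\max_{v\in[0,1]}\{2\sqrt t\,h(v)-vD\},\qquad h(v)=\sqrt v+\sqrt{1-v}-1.$$

Tsallis-INF plays arm 2 with the probability $v_t$ that attains $F_t(D_{t-1})$. If $D_{t-1}\ge0$, the first-order condition gives $v_t\le1/2$ and

$$D_{t-1}\le\sqrt{t/v_t}\le D_{t-1}+\sqrt{2t}.$$

The case $D_{t-1}\leq0$ is symmetric. Since $\sqrt v/4\le h(v)\le\sqrt v$ for $v\le1/2$, we obtain

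$$h(v_t)\gtrsim\frac{\sqrt t}{|D_{t-1}|+\sqrt t},\qquad0\le F_t(D)\le D^-+\frac{Ct}{|D|+\sqrt t}.$$

Bound $F_{t+1}(D_t)$ from below by substituting $v_t$, and sum over $t$. The regret against arm 1 equals $\mathbb E\sum_tv_t(D_t-D_{t-1})$, so for an absolute constant $c>0$,

$$\overline{Reg}_T\ge c\,\mathbb E\sum_{t\le T}\frac1{|D_{t-1}|+\sqrt t}-\mathbb EF_{T+1}(D_T).\tag{18}$$

*Recovery.* Suppose that the losses are $(0,1)$ in rounds $n/2<t\le n$, and condition on a history with $D_{n/2}\ge-n/8$. Let $\sqrt n\le z\le n/8$. The increments of $D$ are nonnegative and have mean one. While $D\le z$, their second moments are $O(z^2/n)$. Chebyshev's inequality for the stopped martingale gives

$$\mathbb P(D_n\le z)\lesssim z^2/n^2.\tag{19}$$

Summing over dyadic $z$ shows that $F_{n+1}(D_n)$ has conditional expectation $O(1)$. On histories with $D_{n/2}<-n/8$ it is $O(D_{n/2}^-)$. Thus, unconditionally,

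$$\mathbb EF_{n+1}(D_n)\lesssim1+\mathbb E(D_{n/2}^-)^2/n.\tag{20}$$

*An attack at scale $n$.* Suppose that $n$ is large and that the losses are $(0,1)$ in rounds $n/64<t\le n$. Markov's inequality, applied to the cumulative estimate of each arm, gives $\mathbb P(D_{n/2}<-n/8)\le1/8$ and $\mathbb P(D_n>2n)\le1/2$. By (19), there is an absolute $\delta\in(0,1/8]$ with $\mathbb P(\delta n\le D_n\le2n)\ge1/4$. Hence some deterministic integer $d\in[0,2n]$ satisfies

$$\mathbb P\big(D_n-d\in[\delta n/2,\delta n]\big)\gtrsim1.$$

The attack consists of $d$ rounds of losses $(1,1)$, followed by $n/2$ rounds of losses $(1,0)$.

We have $v_t=O(1/n)$ while $D\ge\delta n/4$. So, with probability $\Omega(1)$, the event above occurs and arm 2 is not played in the first part. Then $D$ falls by $d+O(1)$ and ends in $[\delta n/4,\delta n]$.

In the second part, $D$ decreases in steps of mean one, and the steps are at most two while $D>0$. With conditional probability $1-o(1)$, it reaches $[-2,0]$ within $n/4$ rounds. This descent contributes $\Omega(\log n)$ to the sum in (18).

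Outside attacks the losses are $(0,1)$. An attack ends before round $4n$, and the lead of arm 1 stays above $n/4$ during it. Thus $G_2(1,t)\ge t/16$ for all $t$.

*Oblivious adversary.* Attack at all sufficiently large scales $n=256^r\le T^\epsilon$, for a small constant $\epsilon>0$. The expected sum in (18) is then $\Omega(\log^2T)$.

For any losses, $\mathbb ED_t^2\le(1+C/t)\,\mathbb ED_{t-1}^2+Ct$, so $\mathbb ED_t^2$ grows at most polynomially. After the last attack, $D^-$ does not increase. For small enough $\epsilon$, (20) therefore gives $\mathbb EF_{T+1}(D_T)=O(1)$.

*Adaptive adversary.* Attack once, at scale $n=T/8$, but replace the loss of arm 1 by zero whenever $D_{t-1}\le0$. The adversary can compute $D_{t-1}$ from past actions, and the change only increases the lead.

Now $D\ge-2$ always, so (20) gives $\mathbb EF_{T+1}(D_T)=O(1)$. With probability $\Omega(1)$, $D$ stays in $[-2,0]$ for $n/4$ rounds. These rounds contribute $\Omega(\sqrt T)$ to (18). ∎
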